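# TIME-AVERAGE CONVERGENCE OF RECURSIVE IDENTIFICATION WITHOUT EXCITATION, FOR STATIC PLANTS UNDER REGULAR FEEDBACK RULES

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input to a linear regression plant is computed from the current estimate, there is usually a hypersurface of wrong estimates which confirm themselves. Each is a rest point of the mean differential equation. It is shown that a change of gain sequence, with no probing signal, removes those which satisfy a regularity condition.

The plant is static, with one output and any number of parameters. The noise is i.i.d., with a bounded density and four moments, and the input rule is semialgebraic with polynomial growth. The gains decrease more slowly than those of least squares, in a sense which admits $n^{-r}$, $0<r<1$, and $c/n$, $c>1$. For almost every initial condition, w.p.1, the estimates spend a vanishing fraction of the gain-weighted time in any compact set which omits the true parameter and whose self-confirming points are regular.

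For two classes of certainty equivalence problems, in every dimension, it follows that the estimates converge to the true parameter outside a set of times of weighted density zero. In one of these classes the gain $1/n$ fails, with positive probability, from an open set of initial conditions.

## 1. Introduction

Two things are done in this paper. A convergence theorem is proved for recursive identification in a closed loop which has no persistent excitation. A method is also developed for such loops, in which the mean differential equation does not locate the limit.

Kushner [1], following Ljung [2], studied recursive procedures through the limits of time-shifted interpolations. His gains $a_n$ need only tend to zero and have an infinite sum, and he was motivated in part by inputs which depend on the current estimate. His identification theorem assumes, however, that the regressors have a nonsingular limiting covariance.

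That assumption typically fails when the input is optimized for the current estimate. The input settles down, the estimate predicts the response to that input correctly, and nothing more is learned. This *incomplete learning* is a basic obstacle in adaptive control [3], [4], and in sequential regression and pricing [5], [6], [7]. The standard remedies add a probing signal or bias the estimator.

It will be shown that, for static plants and regular rules, the freedom in the gains is itself a remedy. Consider the plant $y=\alpha+\beta'u+w$ with the payoff $y-|u|^2/2$, and always apply the input which is optimal for the current estimate. With $a_n=1/n$, the estimate can stay near an arbitrary wrong value of $\beta$ forever. With $a_n=c/n$ for any $c>1$, or with $a_n=n^{-r}$, it converges to the truth in a time-average sense, from almost every initial condition. The mean differential equation is the same in all these cases.

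The closest earlier work is that of Keskin and Zeevi [8]. They treat one unknown parameter with an uninformative fixed point, and show that an adaptive limitation of the memory can replace forced exploration. Here the dimension is arbitrary, the wrong rest points form a hypersurface, and the gains are fixed in advance. Bursts in unexcited adaptive loops were described by Anderson [9]. Escapes from self-confirming estimates were studied by Cho, Williams and Sargent [10], in a model with a noisy input, where they are rare and temporary. Other results which dispense with probing use exogenous excitation [11], or concern minimum variance regulation, where a self-confirming estimate already gives the optimal control; see Liu [12].

The proof sets two facts against each other. Forgetting makes a quiet loop ever more sensitive, and a volume argument shows that the loop cannot then remain quiet. So information keeps arriving. On the other hand, an estimator which keeps receiving information cannot keep returning to the same wrong value.

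Section 2 states the main theorem. The first fact is proved in Section 3 and the second in Section 4. Section 5 treats certainty equivalence inputs, and Section 6 the gain $1/n$.

## 2. An Identification Algorithm with Inputs Depending on the Iterates

Let $\theta\in R^d$ be unknown, and let $\psi(\cdot):R^d\to R^d$ be a given rule. The observations are

$$y_n=\theta'\psi_n+w_n,\qquad \psi_n=\psi(Y_{n-1}),\qquad n\ge1. \tag{2.1}$$

The estimates $Y_n$ come from the algorithm of [1, Section 6], without saturation:

$$R_n=R_{n-1}+a_n(\psi_n\psi_n'-R_{n-1}),\qquad Y_n=Y_{n-1}+a_nR_n^{-1}\psi_n(y_n-Y_{n-1}'\psi_n). \tag{2.2}$$

Here $R_0$ is symmetric and positive definite. The following assumptions will be used.

**(A1)** The $w_n$ are i.i.d., with mean zero, variance $\sigma^2$, a finite fourth moment, and a density bounded by $\bar f$.

**(A2)** $\frac12\ge a_0\ge a_1\ge\cdots>0$, $a_n\to0$, and $\sup_n(1/a_n-1/a_{n-1})<1$.

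**(A3)** $\psi(\cdot)$ is semialgebraic, and $|\psi(Y)|$ is bounded by a polynomial in $|Y|$.

For large $n_0$, (A2) holds for $(n+n_0)^{-r}$ with $0<r<1$, for $1/\log(n+n_0)$, and for $c/(n+n_0)$ with $c>1$. Ordinary least squares is the excluded case $c=1$.

Two standard properties of semialgebraic maps are needed [13]. First, $\psi$ is $C^1$ on an open set $O$ with null complement. Write $J(Y)$ for its derivative there. Second, there is a $\nu<\infty$ such that, for all matrices $B$ and vectors $z$, the equation $Y+B\psi(Y)=z$ has at most $\nu$ isolated solutions.

Let $\Gamma$ be the closure of the graph of $\psi$. Call $Y^*$ *self-confirming* if $(\theta-Y^*)'p=0$ for some $(Y^*,p)\in\Gamma$. For continuous $\psi$, each such point gives a solution with constant $Y$ of the mean equations

$$\dot Y=R^{-1}\psi(Y)\psi(Y)'(\theta-Y),\qquad \dot R=\psi(Y)\psi(Y)'-R.$$

Call $Y^*$ *regular* if it has the following two properties.

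**(R1)** There is a $C$ such that, for each $Y\in O$ near $Y^*$, some $s\in[-C,C]$ satisfies
$$|v|^2\le s\,v'J(Y)v+C(v'\psi(Y))^2\quad\text{for all }v.$$

**(R2)** If $(Y^*,p^*)$ and $(Y,p)$ are in $\Gamma$, and $Y-Y^*$ is orthogonal to both $p^*$ and $p$, then $Y=Y^*$.

(R1) says that the rule reacts to the parameter changes which the current input cannot detect. (R2) says that no other estimate agrees with $Y^*$ about the outcomes of both of their inputs. Section 5 shows that both are natural consequences of optimization.

As in [1], time is measured by $t_N=\sum_{n=1}^Na_n$. The *upper density* of a set $A$ of indices is

$$\limsup_N\ t_N^{-1}\sum_{n\le N,\ n\in A}a_n .$$

It is unchanged by a shift of $A$, since $a_{n+1}/a_n\to1$. Say that $Y_n\to\theta$ *in density* if $\{n:|Y_n-\theta|>\epsilon\}$ has density zero for each $\epsilon>0$. If $a_n=(n+n_0)^{-r}$, then $t_N=O(Na_N)$, and such a set also has ordinary density zero.

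**Theorem 1.** *Assume (A1)–(A3), and fix any $\theta$. For Lebesgue almost every $(R_0,Y_0)$ the following holds. If $\mathcal K$ is compact, $\theta\notin\mathcal K$, and every self-confirming point of $\mathcal K$ is regular, then $\{n:Y_n\in\mathcal K\}$ has density zero w.p.1.*

**Remark.** Some initial conditions must be excluded. If $\psi(Y)=Y/|Y|$ and $R_0=I$, then $Y_n$ stays on the line through $Y_0$.

## 3. Estimates for Tightness

Below, $c$ and $C$ are positive constants whose values may change. Matrices carry the operator norm, and $\mathcal F_n$ is generated by $w_1,\dots,w_n$. Define

$$S_n=R_n/a_n,\qquad P_n=S_n^{-1},\qquad \lambda_n=(1-a_n)a_{n-1}/a_n,$$
$$g_n=P_n\psi_n,\qquad \ell_n=\psi_n'P_n\psi_n\in[0,1),\qquad L_n=-\log(1-\ell_n),$$
$$Z_n=\theta-Y_n,\qquad U_n=Z_n'S_nZ_n,\qquad \delta_n=Z_{n-1}'\psi_n,\qquad e_n=\delta_n+w_n.$$

Note that $P_n,g_n,\ell_n,\delta_n$ are $\mathcal F_{n-1}$-measurable. The algorithm becomes

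$$S_n=\lambda_nS_{n-1}+\psi_n\psi_n',\qquad Y_n=Y_{n-1}+g_ne_n. \tag{3.1}$$

Since $1-\lambda_n=a_{n-1}[1-(1/a_n-1/a_{n-1})]$, (A2) gives a $\kappa>0$ with

$$\kappa a_n\le1-\lambda_n\le a_n,\qquad \log N\le t_N+C. \tag{3.2}$$

Direct calculation gives

$$\lambda_n^{-1}P_{n-1}=P_n+\frac{g_ng_n'}{1-\ell_n},\qquad (1-\ell_n)P_{n-1}\le P_n\le\lambda_n^{-1}P_{n-1}, \tag{3.3}$$

$$U_n=\lambda_nU_{n-1}+w_n^2-(1-\ell_n)e_n^2,\qquad Z_nZ_n'\le U_nP_n. \tag{3.4}$$

The first lemma is a discounted form of the least squares estimates of Lai and Wei [14].

**Lemma 1.** *Under (A1)–(A3), w.p.1, each of*
$$\log(1+|Y_N|+|S_N|),\qquad \sum_{n\le N}L_n,\qquad \sum_{n\le N}\min(1,\delta_n^2),\qquad \sum_{n\le N}a_nU_{n-1}$$
*is $O(t_N)$.*

*Proof.* By (3.4), $U_N\le U_0+\sum_{n\le N}w_n^2=O(N)$. By (3.2) and (3.3), $P_N\le e^{2t_N}P_0$. Thus $\log(1+|Y_N|)=O(t_N)$, and (A3) gives the same bound for $S_N$. The second assertion follows from $\det S_n=\lambda_n^de^{L_n}\det S_{n-1}$.

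Summing (3.4) yields
$$\sum_{n\le N}\big[(1-\lambda_n)U_{n-1}+(1-\ell_n)\delta_n^2\big]\le U_0+\sum_{n\le N}\ell_nw_n^2-2\sum_{n\le N}(1-\ell_n)\delta_nw_n .$$
A locally square integrable martingale $M$ is $o(\langle M\rangle)+O(1)$ w.p.1. Hence the first sum on the right is $O(t_N)$, and the second can be absorbed on the left. Finally, $\min(1,\delta_n^2)\le\ell_n+(1-\ell_n)\delta_n^2$. ∎

Since $a_n\to0$, the lemma implies that, for each $\eta>0$,

$$\{n:\ell_n>\eta\}\ \text{ and }\ \{n:|\delta_n|>\eta\}\ \text{ have density zero w.p.1.} \tag{3.5}$$

The next lemma replaces the excitation assumption. When $P_nJ$ is large, a step of the algorithm expands volume greatly. But a map which is at most $\nu$-to-one cannot go on expanding volume at a rate much above $\nu$. This idea is related to Ruelle's inequality between folding entropy and Lyapunov exponents [15].

**Lemma 2.** *Assume (A1)–(A3). For almost every $(S_0,Y_0)$, w.p.1, $Y_n\in O$ for all $n$, and*
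$$\sum_{n\le N}a_n\log\big(1+|\operatorname{tr}P_nJ(Y_{n-1})|\big)=O(t_N). \tag{3.6}$$

*Proof.* Put $X_n=(S_n,Y_n)$. Then $X_n=T_{n,e_n}(X_{n-1})$, where $T_{n,e}$ is the composition of
$$(S,Y)\mapsto(\lambda_nS+\psi(Y)\psi(Y)',\,Y)\quad\text{and then}\quad (S,Y)\mapsto(S,\,Y+eS^{-1}\psi(Y)).$$
If $Y_{n-1}\in O$, the Jacobian determinant of $T_{n,e}$ at $X_{n-1}$ is
$$\Delta_n(e)=\lambda_n^{d(d+1)/2}\det\big(I+eP_nJ(Y_{n-1})\big).$$
This is a polynomial in $e$, and it is nonzero at $e=0$. Each point has at most $\nu$ preimages under $T_{n,e}$ at which the Jacobian is nonzero.

If $X_{n-1}$ has an absolutely continuous law, then so does $(X_{n-1},e_n)$. Since the Jacobian is nonzero almost everywhere, so does $X_n$. This proves the assertion about $O$.

Let $q$ be the Cauchy density. The conditional density of $e_n$ is at most $\bar f$. By the area formula, for any measurable $G\ge0$,
$$\int E\big[q(e_n)|\Delta_n(e_n)|G(X_n)\mid X_{n-1}=X\big]\,dX\le\bar f\nu\int G(X)\,dX .$$
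Iterate this inequality with $G(X)=(1+|X|)^{-k}$, where $k$ is large enough for integrability. It follows that
$$\int\sum_N(2\bar f\nu)^{-N}E\Big[G(X_N)\prod_{n\le N}q(e_n)|\Delta_n(e_n)|\ \Big|\ X_0=X\Big]dX<\infty .$$
So, for almost every $X_0$, the random variable inside the expectation is $O((2\bar f\nu)^N)$ w.p.1. By (3.4) and Lemma 1,
$$\sum_{n\le N}\log(1+e_n^2)\le\sum_{n\le N}\big[L_n+(1-\ell_n)e_n^2\big]=O(N), \tag{3.7}$$
and $-\log G(X_N)=O(N)$. Consequently, w.p.1,
$$\limsup_N N^{-1}\sum_{n\le N}\log|\Delta_n(e_n)|<\infty. \tag{3.8}$$

It remains to pass from the determinant to the trace. Consider the polynomial $\pi_n(w)=\Delta_n(\delta_n+w)$. It has degree at most $d$ and $\mathcal F_{n-1}$-measurable coefficients. Let $\|\pi_n\|$ be the sum of their absolute values. Evaluating $\pi_n$ and its derivative at $-\delta_n$ gives
$$1+|\operatorname{tr}P_nJ(Y_{n-1})|\le C(1+|\delta_n|)^d\|\pi_n\|. \tag{3.9}$$
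If $z_i$ are the complex roots of $\pi_n$, then
$$\frac{\|\pi_n\|}{|\pi_n(w)|}\le\prod_i\frac{1+|z_i|}{|w-z_i|}\le\prod_i\Big(1+\frac{1+|w|}{|w-z_i|}\Big).$$
By (A1), $\log^+(\|\pi_n\|/|\pi_n(w_n)|)$ therefore has uniformly bounded conditional second moments. Its partial sums are $O(N)$ w.p.1. So are those of $\log(1+|\delta_n|)$, by (3.7).

Now (3.8) and (3.9) give $\sum_{n\le N}\log(1+|\operatorname{tr}P_nJ(Y_{n-1})|)=O(N)$. Since $a_n$ is nonincreasing, summation by parts yields (3.6). ∎

## 4. The Shifted Process Near a Wrong Estimate

Fix $\mathcal K$ as in Theorem 1. Call $n$ a *$(K,\eta)$-index* if

$$Y_n\in\mathcal K,\qquad U_n\le K,\qquad |P_n|\le K,\qquad \ell_{n+1}\le\eta,\qquad a_n\le\eta .$$

Let $I(n,T)=\{j>n:t_j\le t_n+T\}$. The next lemma says that, after such an index, either a great deal is learned or $P_j$ is large for all but a bounded time. What matters is that $D$ does not depend on $T$ or $M$.

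**Lemma 3.** *Assume (A1)–(A3). For each $K$ and $\epsilon>0$ there is a $D<\infty$ with the following property. For each $T$ and $M$ there is an $\eta>0$ such that, whenever $n$ is a $(K,\eta)$-index,*
$$P\Big\{\sum_{j\in I(n,T)}L_j\le M,\ \ \sum_{j\in I(n,T)}a_j1_{\{|P_{j-1}|\le K\}}>D\ \Big|\ \mathcal F_n\Big\}\le\epsilon. \tag{4.1}$$

*Proof.* Choose $x>0$ with $(1+x/(2\sigma^2))^{-1}\le\epsilon/2$, and set
$$D=1+\frac{K(K+2x+3)}{\kappa\,\operatorname{dist}(\theta,\mathcal K)^2}.$$
Suppose that the assertion fails for some $T,M$. By the Markov property, there is a sequence of starting times and nonrandom starting states, with $\eta\to0$, for which the probability in (4.1) exceeds $\epsilon$. Shift each starting time to $0$. All limits and bounds in probability below refer to this sequence. Constants may depend on $T$, $M$ and the chosen subsequence.

*Step 1. The limiting initial condition.* Select a subsequence along which $Y_0\to Y^*\in\mathcal K$, $\psi_1\to p^*$ and $P_0\to P^*$. Put $\gamma=\theta-Y^*$, and let $\Pi$ be the orthogonal projection onto the null space of $P^*$.

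Since $\ell_1\to0$, we have $P^*p^*=0$. By (3.4), $\gamma\gamma'\le KP^*$, so $\Pi\gamma=0$ and $\gamma'p^*=0$. Thus $Y^*$ is self-confirming, and hence regular.

Let $\tau$ be the last $j\in\{0\}\cup I(0,T)$ with $L_1+\dots+L_j\le M$. Then $\{\tau\ge j\}\in\mathcal F_{j-1}$. On the event in (4.1), $\tau$ is the end of $I(0,T)$. Only indices $j\le\tau$ are considered from now on. By (3.3),
$$e^{-M}P_0\le P_j\le e^{2T}P_0,\qquad 1-\ell_j\ge e^{-M},\qquad \sum_j|g_j|^2\le\sum_j|P_j|\ell_j\le C. \tag{4.2}$$
By (3.4), the process $U_j+\sum_{i\le j}[(1-\ell_i)\delta_i^2-\sigma^2\ell_i]$, stopped at $\tau$, is a supermartingale bounded below by $-\sigma^2M$. Hence
$$EU_\tau+E\sum_j\delta_j^2\le C,\qquad \max_jU_j\ \text{ is bounded in probability.} \tag{4.3}$$
It follows that $\max_j|Y_j|$ and $\max_j|\psi_j|$ are bounded in probability. Also,
$$\max_j|P_j\Pi|\to0,\qquad \max_j|\Pi Z_j|\to0\quad\text{in probability.} \tag{4.4}$$

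*Step 2. Nearly all the motion occurs in boundedly many steps.* Fix $\zeta>0$. Call step $j$ *small* if $|Y_{j-1}-Y^*|\le\zeta$ and $|g_j|\le\zeta$, and *large* otherwise. We claim that
$$\text{the number of large steps is bounded in probability,} \tag{4.5}$$
$$E\sum_{j\text{ small}}|g_j|^2\le C\zeta,\quad\text{with } C \text{ independent of }\zeta. \tag{4.6}$$

By (4.2), at most $C/\zeta^2$ steps have $|g_j|>\zeta$. Now fix $K_1$. There is a $c>0$ such that, far enough along the sequence, $U_{j-1}\le K_1$ and $|Y_{j-1}-Y^*|>\zeta$ together imply $\ell_j\ge c$. Otherwise, (3.4) and (4.2) would give a limit point $(Y,p)\in\Gamma$ of pairs $(Y_{j-1},\psi_j)$ with
$$|Y-Y^*|\ge\zeta,\qquad P^*p=0,\qquad \Pi(\theta-Y)=0 .$$
Then $Y-Y^*$ would lie in the range of $P^*$ and be orthogonal to $p$ and $p^*$, contrary to (R2). Since $\sum_j\ell_j\le M$, (4.5) follows from (4.3).

For (4.6), use an estimate of local time type. The function $\chi(Y)=(\zeta^2+|Y-Y^*|^2)^{1/2}$ is convex, and its gradient has norm at most one. Its Hessian is at least $(c/\zeta)I$ where $|Y-Y^*|\le2\zeta$. Thus
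$$\chi(Y_j)-\chi(Y_{j-1})\ge\nabla\chi(Y_{j-1})'g_je_j+\frac c\zeta|g_j|^2\min(1,e_j^2)\,1_{\{j\text{ small}\}} .$$
Since the noise density is bounded, $E[\min(1,e_j^2)\mid\mathcal F_{j-1}]\ge c$. Sum, take expectations, and use (4.2) and (4.3):
$$\frac c\zeta\,E\sum_{j\text{ small}}|g_j|^2\le E|Y_\tau-Y_0|+E\sum_j|g_j||\delta_j|\le C .$$

*Step 3. Removal of the well-excited directions.* The matrix $S_j$ is unbounded along the sequence. Replace it by
$$V_j=\big(P_j+(\lambda_1\cdots\lambda_j)^{-1}\Pi\big)^{-1}.$$
Then $V_j\le S_j$, and $|V_j|\le C$ by (4.2). Define
$$Q_j=\gamma'V_j\gamma,\qquad H_j=\gamma'V_jZ_j,\qquad k_j=\gamma'V_jg_j,$$
$$\hat\psi_j=V_{j-1}P_{j-1}\psi_j=\frac{\lambda_jV_{j-1}g_j}{1-\ell_j},\qquad r_j=Z_{j-1}'(\hat\psi_j-\psi_j).$$
By (3.3), $\lambda_j^{-1}V_{j-1}^{-1}=V_j^{-1}+g_jg_j'/(1-\ell_j)$. Therefore
$$V_j-\lambda_jV_{j-1}=V_jg_j\hat\psi_j'=\frac{V_jg_jg_j'V_j}{1-\ell_j+g_j'V_jg_j}.$$
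The denominator is at most one, because $g_j'V_jg_j\le g_j'S_jg_j=\ell_j$. Using also $Z_j=Z_{j-1}-g_je_j$, we obtain
$$Q_j-\lambda_jQ_{j-1}\ge k_j^2,\qquad H_j-\lambda_jH_{j-1}=k_jr_j-k_jw_j. \tag{4.7}$$

The terms $k_jr_j$ are negligible. Indeed, $|r_j|\le|\delta_j|+C|Z_{j-1}||g_j|$, so $\sum_jr_j^2$ is bounded in probability. The definition of $V_{j-1}$ gives
$$\hat\psi_j-\psi_j=-(\Pi-V_{j-1}P_{j-1}\Pi)\psi_j ,$$
so $\max_j|r_j|\to0$ in probability, by (4.4). Since $|k_j|\le C|g_j|$, the large steps contribute $o(1)$ to $\sum_j|k_jr_j|$, by (4.5). The small steps contribute $O(\zeta^{1/2})$ in probability, by (4.6) and the Schwarz inequality. As $\zeta$ is arbitrary,
$$\sum_j|k_jr_j|\to0\quad\text{in probability.} \tag{4.8}$$

*Step 4. The contradiction.* Let $j^*$ be the last $j\le\tau$ with $|Y_j-Y^*|\le\zeta$. It exists far along the sequence, and $t_\tau-t_{j^*}\to0$ in probability by (4.5). Put
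$$A=\sum_{j\le j^*}(Q_j-\lambda_jQ_{j-1})=Q_{j^*}-Q_0+\sum_{j\le j^*}(1-\lambda_j)Q_{j-1}.$$
We have $|Q_j-H_j|\le C|Y_j-Y^*|$. By (4.5), replacing $Q$ by $H$ in the last expression changes it by at most $C\zeta+o(1)$, in probability. Choose $\zeta$ small. By (4.7) and (4.8), far along the sequence there is probability at least $1-\epsilon/2$ that
$$t_\tau-t_{j^*}\le1,\qquad \sum_{j\le j^*}k_j^2\le A\le1-\sum_{j\le j^*}k_jw_j. \tag{4.9}$$

The Dubins–Savage inequality [16] states that a square integrable martingale $W$ with $W_0=0$ satisfies
$$P\{W_j\ge b\langle W\rangle_j+x\text{ for some }j\}\le(1+bx)^{-1},\qquad b,x>0 .$$
The $k_j$ are predictable. So, with probability at least $1-\epsilon/2$,
$$-\sum_{i\le j}k_iw_i\le\tfrac12\sum_{i\le j}k_i^2+x\quad\text{for all }j\le\tau .$$
Together with (4.9), this gives $A\le2x+2$. Also, $Q_0\to\gamma'(P^*+\Pi)^{-1}\gamma\le K$. Hence, eventually,
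$$\kappa\sum_{j\le j^*}a_jQ_{j-1}\le K+2x+3 .$$
If $|P_j|\le K$, then
$$Q_j\ge\frac{|\gamma|^4}{\gamma'V_j^{-1}\gamma}=\frac{|\gamma|^4}{\gamma'P_j\gamma}\ge\frac{|\gamma|^2}K .$$
Thus $\sum_{j\le\tau}a_j1_{\{|P_{j-1}|\le K\}}\le D$ with probability at least $1-\epsilon$. This contradicts the choice of the sequence. ∎

*Proof of Theorem 1.* Take an initial condition for which Lemma 2 holds. The self-confirming points of $\mathcal K$ form a compact set. It has an open neighborhood $\mathcal N$ on which (R1) holds with a single constant.

On $\mathcal K\setminus\mathcal N$, the quantity $|(\theta-Y)'\psi(Y)|$ is bounded away from zero. By (3.5), the visits to that set have density zero. If $Y_{n-1}\in\mathcal N$, write $P_n=\sum_iv_iv_i'$ and apply (R1) to each $v_i$. This gives
$$\operatorname{tr}P_n\le C|\operatorname{tr}P_nJ(Y_{n-1})|+C .$$
Moreover, $P_{n-1}\le2P_n$ when $\ell_n\le\frac12$.

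Let $C(\omega)$ denote a finite random variable which does not depend on $K,\epsilon,T,M,\eta$. Lemmas 1 and 2 and (3.5) now show the following, for large $K$ and every $\eta>0$. The set of $n$ with $Y_n\in\mathcal K$ which are not $(K,\eta)$-indices has upper density at most $C(\omega)/\log K$.

Fix $K$, $\epsilon$, $T>1$ and $M$, and take $D$ and $\eta$ from Lemma 3. Let $n_1$ be the first $(K,\eta)$-index. Put $I_i=I(n_i,T)$, and let $n_{i+1}$ be the first such index not less than $\max I_i$. The blocks $I_i$ are disjoint, and each has interpolated length between $T-1$ and $T$. They contain $n+1$ for every $(K,\eta)$-index $n$.

At most $1+t_N/(T-1)$ blocks start before $N$. They are of three kinds.

* Those with $\sum L_j>M$ number at most $C(\omega)(t_N+T)/M$, by Lemma 1.
* Those in which the event in (4.1) occurs number at most $\epsilon t_N/(T-1)+o(t_N)$, by the strong law for bounded martingale differences.
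* In each remaining block, the successors of $(K,\eta)$-indices have total weight at most $D$.

So, w.p.1, the upper density of $\{n:Y_n\in\mathcal K\}$ is at most
$$\frac{C(\omega)}{\log K}+\frac{C(\omega)T}M+\frac{\epsilon T+D}{T-1}.$$
Let $M\to\infty$, $T\to\infty$, $\epsilon\to0$ and $K\to\infty$, in that order and along sequences. ∎

## 5. Certainty Equivalence Problems

Consider the plant $y=\alpha+\beta'u+w$, with $u$ in a closed set $\mathcal U\subset R^m$, and a continuous payoff $F(u,y)$. Here $\theta=(\alpha,\beta)$. Put $f(u,Y)=F(u,Y'(1,u))$, let $\mu(Y)$ maximize $f(\cdot,Y)$ over $\mathcal U$, and let $\psi(Y)=(1,\mu(Y))$.

**Lemma 4.** *Let this $\psi$ satisfy (A3). Suppose that $f(\cdot,Y^*)$ has a unique maximizer $u^*$, interior to $\mathcal U$. Suppose that $F$ is $C^2$ near $(u^*,Y^{*\prime}(1,u^*))$, that $F_y\ne0$ at that point, and that $f_{uu}(u^*,Y^*)$ is negative definite. Then $Y^*$ is regular.*

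*Proof.* Limits of maximizers are maximizers, so $\mu$ is continuous at $Y^*$. Write $Y=(Y_\alpha,Y_\beta)$. The first order condition is $F_u+F_yY_\beta=0$. By the implicit function theorem, $\mu$ is $C^1$ near $Y^*$. For $v=(v_\alpha,v_\beta)$ orthogonal to $(1,u^*)$, differentiation gives
$$v'J(Y^*)v=F_y\,v_\beta'(-f_{uu})^{-1}v_\beta .$$
This form is definite on $\psi(Y^*)^\perp$. After multiplication by the sign of $F_y$ and addition of a large multiple of $(v'\psi(Y^*))^2$, it is positive definite on $R^{m+1}$. By continuity, (R1) holds.

Let $(Y,(1,u))\in\Gamma$ be as in (R2). Then
$$f(u,Y^*)=f(u,Y)\ge f(u^*,Y)=f(u^*,Y^*),$$
so $u=u^*$. Thus $Y$ and $Y^*$ predict the same output at $u^*$, and both satisfy the first order condition there. Since $F_y\ne0$, they are equal. ∎

In the following two classes, nothing need be assumed about the behavior of the iterates.

**(I) A constrained input.** Let $\mathcal A\subset R^d$ be compact, convex and semialgebraic. Let it have the origin in its interior and a $C^2$ boundary of positive curvature. The rule $\psi(Y)$ maximizes the predicted output $Y'p$ over $p\in\mathcal A$. This is the greedy rule for a linear bandit.

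**(II) A costly input.** Let $\mathcal U=R^m$ and $F(u,y)=y-\phi(u)$. Here $\phi$ is semialgebraic and $C^2$, with Hessian between two positive multiples of $I$. Then $\mu(Y)=(\nabla\phi)^{-1}(Y_\beta)$.

**Theorem 2.** *Assume (A1) and (A2). In each of the cases (I) and (II), for every $\theta$ and almost every $(R_0,Y_0)$, we have $Y_n\to\theta$ in density w.p.1. In case (I), if $a_n=(n+n_0)^{-r}$ with $0<r<1$, then also*
$$N^{-1}\sum_{n\le N}y_n\to\max_{p\in\mathcal A}\theta'p\quad\text{w.p.1.}$$

*Proof.* (A3) holds in both cases. By Theorem 1, it suffices to show that all points are regular, and that the upper density of $\{n:|Y_n|>K\}$ tends to zero as $K\to\infty$.

(I) Let $h$ be the support function of $\mathcal A$. Then $h(Y)\ge c|Y|$. For $Y\ne0$, we have $\psi(Y)=\nabla h(Y)$, and $J(Y)$ is nonnegative definite with null space spanned by $Y$. The form
$$|Y|\,v'J(Y)v+(v'\psi(Y))^2$$
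is therefore positive definite. It depends only on $Y/|Y|$, and does so continuously. This gives (R1) everywhere, including the origin.

Next consider (R2). If $Y^*=0$, then $h(Y)=Y'p=0$, so $Y=0$. If $Y^*\ne0$, then
$$Y^{*\prime}p=Y'p\ge Y'p^*=Y^{*\prime}p^*,$$
so $p=p^*$. Since the boundary is smooth, $Y$ is a multiple of $Y^*$. Orthogonality to $p^*$ then forces $Y=Y^*$.

For the bound on the iterates, use $c|Y_{n-1}|\le h(Y_{n-1})=\theta'\psi_n-\delta_n$ and (3.5). The last assertion of the theorem follows from
$$0\le h(\theta)-\theta'\psi_n\le C\min(1,|Z_{n-1}|).$$

(II) Every point is regular by Lemma 4. The matrix $J$ vanishes outside its $\beta\beta$ block, which is at least $cI$. Write $Y_n=(\alpha_n,\beta_n)$. By (3.4),
$$|\beta-\beta_n|^2\le CU_n\operatorname{tr}P_nJ(Y_{n-1}).$$
By Lemmas 1 and 2, $\beta_n$ is bounded outside a set of arbitrarily small upper density. The same then holds for $\alpha_n$, by (3.5). ∎

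Two classical examples fall under Theorem 1, with weaker conclusions. Assume (A1) and (A2), and exclude a null set of initial conditions.

*Quadratic loss.* Let $F=-(y-\bar y)^2-|u|^2$ on $R^m$, and suppose $\alpha\ne\bar y$. Then $\mu(Y)=(\bar y-Y_\alpha)Y_\beta/(1+|Y_\beta|^2)$. The derivative $F_y$ vanishes only if $Y_\alpha=\bar y$. In that case $\mu(Y)=0$, and $Y$ is not self-confirming. So every compact set omitting $\theta$ is visited with density zero. If the $Y_n$ are bounded in probability, as is assumed in [1], then
$$t_N^{-1}\sum_{n\le N}a_nP\{|Y_n-\theta|>\epsilon\}\to0,\quad\text{each }\epsilon>0 .$$

*Pricing.* Let $F=uy$ on a compact interval of positive prices on which $\alpha+\beta u>0$, and let $\mu$ be a semialgebraic maximizer. Fix a compact set of interior, nonoptimal prices. An estimate which selects such a price $u$, with a sufficiently small prediction error, predicts a demand $\hat y>0$ and has $Y_\beta=-\hat y/u<0$. These estimates form a compact set of regular points which omits $\theta$. By Theorem 1 and (3.5), such prices are used with density zero. Sticking at an endpoint, as in [5] and [7], is not excluded.

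## 6. The Least Squares Gains

Theorem 2 covers $a_n=c/(n+n_0)$ for every $c>1$. It does not extend to $c=1$.

**Theorem 3.** *Assume (A1), consider case (II), and let $a_n=1/(n+n_0)$. For any $b\in R^m$ and $\epsilon>0$, there is a nonempty open set of initial conditions for which*
$$P\{|\beta_n-b|\le\epsilon\text{ for all }n\}\ge\tfrac12 .$$

*Proof.* Here $\lambda_n=1$. Regard $\mu$ as a function of $Y_\beta$, with derivative $\mu_\beta$. Define $s_n$, $\bar u_n$, $B_n$, $x_n$ and $z_n$ by
$$S_n=\begin{pmatrix}s_n&s_n\bar u_n'\\ s_n\bar u_n&B_n+s_n\bar u_n\bar u_n'\end{pmatrix},\qquad x_n=\mu(\beta_n)-\bar u_n,\qquad z_n=Z_n'(1,\bar u_n).$$
The variables $(s,B,\beta,x,z)$ are coordinates for $(S,Y)$. Put $\rho_n=s_{n-1}/s_n\le1$. Then (3.1) reads
$$s_n=s_{n-1}+1,\qquad s_nz_n=s_0z_0-\sum_{i\le n}w_i,\qquad B_n=B_{n-1}+\rho_nx_{n-1}x_{n-1}',$$
$$\beta_n=\beta_{n-1}+\rho_nB_n^{-1}x_{n-1}e_n,\qquad e_n=w_n+z_{n-1}+(\beta-\beta_{n-1})'x_{n-1}.$$
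It follows that
$$x_n=\rho_n(I+e_n\bar J_nB_n^{-1})x_{n-1}, \tag{6.1}$$
where $\bar J_n$ is the average of $\mu_\beta$ over the segment from $\beta_{n-1}$ to $\beta_n$.

For all real $v$, $|1+v|^{1/2}\le1+v/2-v^2/8+C|v|^3$. So we can fix $k>0$ with $E|1+kw_1|^{1/2}<1$. Put $B^*=\mu_\beta(b)/k$. Let $\tau$ be the first $n$ at which one of
$$|\beta_n-b|,\quad |B_n-B^*|,\quad |x_n|,\quad |z_n|$$
exceeds $\epsilon$. We may suppose that $\epsilon$ is small. By (6.1) and dominated convergence, there is a $\varrho<1$ such that
$$E[|x_n|^{1/2}\mid\mathcal F_{n-1}]\le\varrho|x_{n-1}|^{1/2}\quad\text{on }\{\tau\ge n\}.$$
Hence $E\sum_{n\le\tau}|x_n|^{1/2}\le C|x_0|^{1/2}$. The expected total variations of $\beta_n$ and $B_n$ up to $\tau$ are therefore also at most $C|x_0|^{1/2}$.

By the strong law, $\sup_n|z_n|\le\epsilon$ with probability near one if $s_0$ is large and $|z_0|<\epsilon/2$. Take in addition $(\beta_0,B_0,x_0)$ close enough to $(b,B^*,0)$. Then $P\{\tau<\infty\}\le\frac12$. ∎

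## 7. Conclusions

For a static plant in an unexcited loop, the choice of gains can decide where the estimates go, although the mean differential equation does not reflect that choice. Under (A1)–(A3), and from almost every initial condition, the forgetting implicit in (2.2) removes the regular wrong rest points in the time-average sense. In the classes (I) and (II) this gives consistency in that sense, in any dimension and with no probing. In class (II) the change occurs as soon as the gain $1/n$ is multiplied by a constant greater than one.

No rate of convergence has been obtained. Convergence along the whole sequence is not claimed, and the argument suggests that short bursts will recur. Dynamic plants are not covered. For them the regressors depend on past outputs, and the Jacobian calculation of Lemma 2 would have to be replaced.

## References

[1] H.J. Kushner, "Convergence of recursive adaptive and identification procedures via weak convergence theory", Report AFOSR-TR-76-1410, Brown University, 1976.

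[2] L. Ljung, "Analysis of recursive stochastic algorithms", IEEE Trans. on Automatic Control, AC-22, 1977, pp. 551–575.

[3] V. Borkar, P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set", IEEE Trans. on Automatic Control, AC-24, 1979, pp. 953–957.

[4] W. Lin, P.R. Kumar, T.I. Seidman, "Will the self-tuning approach work for general cost criteria?", Systems and Control Letters, 6, 1985, pp. 77–85.

[5] T.L. Lai, H. Robbins, "Iterated least squares in multiperiod control", Adv. in Appl. Math., 3, 1982, pp. 50–73.

[6] N.M. Kiefer, Y. Nyarko, "Optimal control of an unknown linear process with learning", Internat. Economic Rev., 30, 1989, pp. 571–586.

[7] A.V. den Boer, B. Zwart, "Simultaneously learning and optimizing using controlled variance pricing", Management Science,60, 2014, pp. 770–783.

[8] N.B. Keskin, A. Zeevi, "On incomplete learning and certainty-equivalence control", Operations Research, 66, 2018, pp. 1136–1167.

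[9] B.D.O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena", Automatica, 21, 1985, pp. 247–258.

[10] I.-K. Cho, N. Williams, T.J. Sargent, "Escaping Nash inflation", Rev. Economic Studies, 69, 2002, pp. 1–40.

[11] H. Bastani, M. Bayati, K. Khosravi, "Mostly exploration-free algorithms for contextual bandits", Management Science, 67, 2021, pp. 1329–1349.

[12] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain", arXiv:2609.11831, 2026.

[13] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge Univ. Press, 1998.

[14] T.L. Lai, C.Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems", Ann. Statist., 10, 1982, pp. 154–166.

[15] D. Ruelle, "Positivity of entropy production in nonequilibrium statistical mechanics", J. Statist. Phys., 85, 1996, pp. 1–23.

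[16] L.E. Dubins, L.J. Savage, "A Tchebycheff-like inequality for stochastic processes", Proc. Nat. Acad. Sci. U.S.A., 53, 1965, pp. 274–275.
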